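\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Stretched-Exponential Lifetime of Epidemics\\ with Alertness on Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Susceptible-Alert-Infected-Susceptible (SAIS) model of Sahneh and Scoglio, individuals with infected neighbors may become alert, which lowers their infection rate. The mean-field equations have two thresholds, and between them small infections die out at an unspecified speed. We determine how long the underlying Markov process can last in this region. For any fixed positive rates and any spectral radius strictly between the two thresholds, the largest expected extinction time over weighted directed networks with $N$ nodes is $\exp(\Theta(\sqrt N))$. The lower bound holds from a single infected node. On the same networks, the SIS process that is equivalent to SAIS in the mean-field steady state dies out in expected time $O(N)$. So does SAIS on every network strictly below the first threshold. The exponent $1/2$ is also optimal for unweighted directed graphs. For every $\epsilon>0$ we construct such graphs with lifetime $\exp(\Omega(N^{1/2-\epsilon}))$ below the second threshold, for suitable fixed ratios of the contact rates and an infection strength that depends on $N$. The examples exploit the loss of alertness upon recovery: rare bursts of infection restore the susceptibility on which the epidemic lives.
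\end{abstract}

\section{Introduction}

Cautious behavior can stop an epidemic that would otherwise become endemic. Sahneh and Scoglio \cite{SS} described this effect on a general, possibly directed, contact graph with adjacency matrix $A$. In their SAIS model each infected neighbor infects a susceptible individual at rate $\beta_0$, alerts a susceptible individual at rate $\kappa$, and infects an alert individual at rate $\beta_a<\beta_0$. Infected individuals become susceptible at rate $\delta$. The mean-field equations have two thresholds, $R_1=1$ and $R_2=1$, where
\begin{equation}
R_1=\frac{\beta_0\rho(A)}{\delta},\qquad
R_2=\frac{\beta_{eq}\rho(A)}{\delta},\qquad
\beta_{eq}=\beta_a\frac{\beta_0+\kappa}{\beta_a+\kappa}<\beta_0,
\end{equation}
and $\rho(A)$ is the spectral radius. According to \cite{SS}, infection decays exponentially if $R_1<1$, small infections die out asymptotically if $R_2<1$, and the steady states are those of the SIS model with rate $\beta_{eq}$. No time scale is given for $R_2<1<R_1$. The Markov process on a finite graph always dies out eventually, so for that process a threshold is informative only through the time to extinction.

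For the SIS model, the spectral threshold does carry such a guarantee. The mean-field threshold was analyzed by Van Mieghem \emph{et al.} \cite{VOK}, and Ganesh \emph{et al.} \cite{GMT} proved that below it the exact process on an undirected graph lasts for time $O(\log N)$. Li \emph{et al.} \cite{LWV} studied the threshold on directed networks. Asllani and Carletti \cite{AC} showed that on such networks transient amplification can carry a deterministic system with an Allee effect away from a linearly stable state.

The second SAIS threshold was examined further in \cite{SCS}. Preciado \emph{et al.} \cite{PSS} used it as the constraint in an optimal allocation of awareness on undirected graphs. Juher \emph{et al.} \cite{JKS} described the homogeneous mean-field dynamics and showed that the threshold disappears if alertness decays. A simulator for the exact process, allowing weighted and directed links, is given in \cite{GEMF}. For a different behavioral model, Chatterjee \emph{et al.} \cite{CSW} proved stretched-exponential survival on power-law graphs, whose spectral radius diverges. We know of no earlier superpolynomial lower bound for SAIS below its second threshold, and of no upper bound in that region that covers directed networks.

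This paper makes three contributions, all for the exact process with $\beta_a>0$. 1) On every weighted directed network with $R_2<1$, the expected extinction time is at most $\exp(O(\sqrt N))/\delta$, with a constant that depends only on $\beta_0/\beta_a$ and $R_2$ (Theorem~\ref{th:upper}). 2) For all fixed rates, this order is attained by weighted directed networks everywhere strictly between the thresholds (Theorem~\ref{th:weighted}). For fixed $R_1<1$ the time is $O(N)$ (Theorem~\ref{th:first}). On this class of networks, therefore, the worst-case time stops being polynomial at the first threshold. 3) For unweighted directed graphs, the setting of \cite{SS}, we obtain lifetime $\exp(\Omega(N^{1/2-\epsilon}))$ with $R_2\le1/2$ (Theorem~\ref{th:unweighted}). Here the ratios $\beta_0:\beta_a:\kappa$ are chosen in terms of $\epsilon$, and $\beta_0/\delta$ depends on $N$.

Direction is essential, since undirected networks with fixed $R_2<1$ have lifetime $O(N)$ (Remark~\ref{rem:sym}). There is a precedent in chip firing, where terminating games have polynomial length on undirected graphs \cite{Tardos} but can have exponential length on directed ones \cite{Eriksson}. That analogy suggested our question. The constructions here are different, because they must withstand the random failure of each of their parts.

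Section~\ref{sec:prelim} collects notation and drift estimates. Section~\ref{sec:chain} introduces the architecture of the examples. Section~\ref{sec:study} proves the upper bounds and a criterion for persistence, and Section~\ref{sec:examples} constructs networks that meet the criterion.

\section{Preliminaries and Background}\label{sec:prelim}

\subsection{Graph Theory}

A \emph{network} is a nonnegative $N\times N$ matrix $A=[a_{ij}]$ with zero diagonal, where $a_{ij}$ is the weight of the edge from $j$ to $i$. It is \emph{unweighted} if all entries are $0$ or $1$. Connectivity is not assumed. For any $\bar\rho>\rho(A)$, the vector
\begin{equation}\label{eq:w}
w=\sum_{l\ge0}(A^T/\bar\rho)^l\mathbf 1\quad\text{satisfies}\quad w\ge\mathbf 1,\quad A^Tw\le\bar\rho w.
\end{equation}
In the other direction, if $Av\le\bar\rho v$ for a positive vector $v$, then $\rho(A)\le\bar\rho$.

\subsection{The Exact SAIS Process}

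Let $I_i$ indicate that node $i$ is infected, and call $y_i=\sum_ja_{ij}I_j$ its \emph{exposure}. A susceptible node becomes infected at rate $\beta_0y_i$ and alert at rate $\kappa y_i$. An alert node becomes infected at rate $\beta_ay_i$. An infected node becomes susceptible at rate $\delta$. We assume $0<\beta_a<\beta_0$ and $\kappa,\delta>0$. For unweighted networks this is the Markov process of \cite{SS}. The \emph{extinction time} $T$ is the first time at which no node is infected.

\subsection{Drift Analysis}

For a function $f$ of the state, let $\cL_+f$ be the sum of rate times size of the change, over the transitions that increase $f$. Let $\cL_-f\ge0$ be the same sum over those that decrease $f$. For $0\le\gamma\le1$ put
\[
\cL_\gamma f=(1+\gamma)\cL_+f-(1-\gamma)\cL_-f .
\]
Thus $\cL=\cL_0$ is the generator. We use four elementary facts.
\begin{itemize}
\item[(D1)] $\cL_\gamma f$ is nondecreasing in $\gamma$, and is subadditive and positively homogeneous in $f$.
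\item[(D2)] A transition of rate $q$ that takes $f$ from $a\ge0$ to $b\ge0$ contributes at most $q[(1+\gamma)b-(1-\gamma)a]$.
\item[(D3)] If $f,g\ge0$ depend on disjoint sets of nodes, then $\cL_\gamma(\pm fg)=f\cL_\gamma(\pm g)+g\cL_\gamma(\pm f)$.
\item[(D4)] If all jumps of $f$ have size at most $\gamma\le1/3$, then $\cL_\gamma e^f\le e^f\cL_{3\gamma}f$.
\end{itemize}
The last one follows from $|e^x-1-x|\le x^2$ for $|x|\le1$. The next lemma is a form of the exponential drift method of Hajek \cite{Hajek}.

\begin{lemma}\label{lem:escape}
Let the total transition rate be at most $q$, and let $F$ have jumps of size at most $J$. Let $\tau$ be a stopping time before which $F>a$ implies $\cL_\gamma F\le0$. Then, with $\nu=\gamma/(3J)$,
\[
\Pr[\tau\le t,\ F(\tau)\ge b]\le e^{\nu(F(0)-b)}+qt\,e^{\nu(a-b)}.
\]
\end{lemma}

\begin{IEEEproof}
Before $\tau$ we have $\cL e^{\nu F}\le0$ where $F>a$, by (D4), and $\cL e^{\nu F}\le qe^{\nu a}$ elsewhere. Hence $\E e^{\nu F(t\wedge\tau)}\le e^{\nu F(0)}+qte^{\nu a}$. Apply Markov's inequality.
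\end{IEEEproof}

\section{Network Development}\label{sec:chain}

A \emph{chain} of size $n$ and reach $D\ge1$ is a network divided into \emph{stages} $0,\dots,n$. Each stage has $n$ distinguished nodes called \emph{exits}. The edges leaving the exits of stage $k$ are of two kinds. \emph{Feed edges} go to stage $k+1$, and also to stage $0$ if $k=0$. \emph{Reset edges} go to stage $k-D$. All other edges lie within stages and form an acyclic graph.

The intended behavior is as follows. Each stage transmits infection through \emph{fuel} nodes. Stage $0$ sustains itself as long as its fuel is mostly susceptible, but use gradually makes the fuel alert. Infection occasionally reaches stage $D$, whose reset edges then expose this fuel intensely. The fuel is infected and recovers into the susceptible state. In the same way, stage $k$ is maintained by stage $k+D$. The last $D$ stages are never maintained, but infection takes time $e^{\Omega(n)}$ to reach them. With $O(n)$ nodes per stage, this gives the time $e^{\Omega(\sqrt N)}$.

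The reset edges create cycles, so the spectral radius must be controlled. Given $\sigma>0$, assign to a directed path the product of $\sigma a_{ij}$ over its edges. The \emph{feed gain} of an exit is the sum of these products over the paths that begin with a feed edge, end at that exit, and have no exit in their interior. The \emph{reset gain} is defined in the same way with a reset edge first.

\begin{lemma}\label{lem:rho}
Let $\theta>0$. Suppose that the feed gains are at most $1/4$ in stage $0$ and at most $\theta/4$ in the other stages, and that all reset gains are at most $\frac12(2/\theta)^D$. Then $\rho(A)\le1/\sigma$.
\end{lemma}

\begin{IEEEproof}
Nodes that cannot be reached from an exit lie on no cycle and may be deleted. Put $v_i=(\theta/2)^k$ at the exits of stage $k$, and define $v_i=\sigma(Av)_i$ at the other nodes in topological order. Then $v>0$. At an exit $i$, the feed paths and the reset paths each contribute at most $v_i/2$ to $\sigma(Av)_i$. Thus $\sigma Av\le v$.
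\end{IEEEproof}

\section{Behavioral Study of the Exact SAIS Process}\label{sec:study}

\subsection{Die-Out Below the First Threshold}

On a directed network the entries of $w$ in \eqref{eq:w} can differ by arbitrarily large factors. Both of our upper bounds are independent of these factors.

\begin{theorem}\label{th:first}
If $R_1<1$, then from every initial state $\E T\le 2N/(\delta(1-R_1))$. The same bound holds for the SIS process with infection rate $\beta_0$.
\end{theorem}

\begin{IEEEproof}
Take $\rho(A)<\bar\rho<\delta/\beta_0$ and $w$ as in \eqref{eq:w}, and number the nodes so that $w_1\le\dots\le w_N$. In either process, $V=\sum_iw_iI_i$ satisfies $\cL V\le-(\delta-\beta_0\bar\rho)V$. Put $W_j=w_1+\dots+w_j$ and $f(x)=\sum_j\min(x/W_j,1)$. This function is concave and lies in $[0,N]$.

Suppose $V>0$, and let $j$ be the least index with $W_j\ge V$. Some node of index at least $j$ is infected, so $w_j\le V$ and $W_j<2V$. The left derivative of $f$ at $V$ is therefore at least $1/(2V)$. By concavity, $\cL f(V)\le-(\delta-\beta_0\bar\rho)/2$. Apply Dynkin's formula and let $\bar\rho\downarrow\rho(A)$.
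\end{IEEEproof}

\subsection{Die-Out Below the Second Threshold}

The rate $\beta_{eq}$, found in \cite{SS} from the mean-field equations, also enters an identity for the exact process.

\begin{lemma}\label{lem:budget}
Let $w>0$ and $R<1$ satisfy $\beta_{eq}A^Tw\le R\delta w$. Then from every initial state
\[
\E\int_0^\infty\sum_iw_iI_i\,dt\le\frac{\beta_{eq}}{\beta_a\delta(1-R)}\sum_iw_i .
\]
\end{lemma}

\begin{IEEEproof}
Let $H_i$ equal $0$, $\beta_{eq}/\beta_a-1$ or $\beta_{eq}/\beta_a$ when $i$ is alert, susceptible or infected, respectively. Since $\beta_0-\kappa(\beta_{eq}/\beta_a-1)=\beta_{eq}$, in all three states
\[
\cL H_i=\beta_{eq}(1-I_i)y_i-\delta I_i .
\]
Hence $\cL\sum_iw_iH_i\le-\delta(1-R)\sum_iw_iI_i$, and Dynkin's formula gives the claim.
\end{IEEEproof}

\begin{remark}\label{rem:sym}
For symmetric $A$, the vector \eqref{eq:w} has $\sum_iw_i\le N/(1-\rho(A)/\bar\rho)$. Lemma~\ref{lem:budget} then gives $\E T=O(N)$ for fixed rates and fixed $R_2<1$.
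\end{remark}

\begin{theorem}\label{th:upper}
On every network with $R_2<1$, and from every initial state,
\[
\E T\le\frac{N\ell e^{2\ell}}{\delta},\qquad\text{where }\ell=\sqrt{\frac{\beta_0N}{\beta_a(1-R_2)}} .
\]
\end{theorem}

\begin{IEEEproof}
It suffices to prove the bound with any $R\in(R_2,1)$ in place of $R_2$ in $\ell$. Take $w>0$ with $\beta_{eq}A^Tw\le R\delta w$, and define $M(x)=x^{-1}\sum_{j:w_j\le x}w_j$. Then
\[
\int_0^\infty M(x)\,\frac{dx}{x}=\sum_jw_j\int_{w_j}^\infty\frac{dx}{x^2}=N .
\]
Fix a node $i$. By this identity there is $x\in[w_i,e^\ell w_i]$ with $M(x)\le N/\ell$. Call a node $j$ \emph{low} if $w_j\le x$ and \emph{high} otherwise. An \emph{$i$-period} is a maximal time interval in which no high node is infected.

During an $i$-period, the low nodes evolve as the SAIS process on the network that they induce. Extend that process to all later times, and let $Z=\int\sum_{j\text{ low}}w_jI_j\,dt$ be its integral from the start of the period. Lemma~\ref{lem:budget} applies to the induced network with the same $w$. Conditionally on the past,
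\[
\E Z\le\frac{\beta_{eq}\,xM(x)}{\beta_a\delta(1-R)}\le\frac{\beta_{eq}\,x\ell}{\beta_0\delta}.
\]
This has two consequences. First, the expected time for which $i$ is infected during the period is at most $\E Z/w_i\le\ell e^\ell/\delta$. Second, the period ends at rate at most
\[
\beta_0\sum_{l\text{ high}}y_l\le\frac{\beta_0}{x}\sum_lw_ly_l\le\frac{\beta_0\delta}{\beta_{eq}x}\sum_{j\text{ low}}w_jI_j .
\]
By Jensen's inequality, it never ends with probability at least $\E\exp(-\beta_0\delta Z/(\beta_{eq}x))\ge e^{-\ell}$.

The expected number of $i$-periods is therefore at most $e^\ell$, and the expected total time for which $i$ is infected during $i$-periods is at most $\ell e^{2\ell}/\delta$. Every time before $T$ lies in an $i$-period for an infected node $i$ with largest $w_i$. Summing over $i$ completes the proof.
\end{IEEEproof}

\subsection{Persistence on Chains}

From now on we rescale time and absorb $\beta_0/\delta$ into the weights, so that $\delta=\beta_0=1$. We write $\beta\in(0,1)$ and $\kappa$ for the rescaled alert infection rate and alerting rate. The theorems are stated in the original units.

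Consider a sequence of chains with $n\to\infty$ and total transition rate polynomial in $n$. The reach $D$ and the positive constants $\theta\le1/2$, $\zeta\le1/4$, $\gamma\le1/3$, $\mu$ and $c_0$ do not depend on $n$. Let $X_k$ be the number of infected exits in stage $k$, with $X_k=0$ for $k>n$. Put
\[
U_0=X_0,\qquad U_k=\theta X_{k-1}\quad(k\ge1).
\]
Initially $j\ge1$ exits of stage $0$ are infected and all other nodes are susceptible. In the criterion below, $\Psi_k$ bounds the pending output of a stage from above, $\Phi_k$ bounds it from below, and $\Xi_k$ measures the alertness of its fuel.

\begin{proposition}\label{prop:chain}
Let $\Omega$ be a set of states in which the process stays up to time $e^{c_0n}$ with probability at least $1-e^{-c_0n}$. Suppose that there are nonnegative functions $\Psi_k,\Phi_k,\Xi_k$ of the state of stage $k$ with the following properties.
\begin{itemize}
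\item[(C0)] $\Psi_k\ge X_k$ and $X_k/2\le\Phi_k\le n$. The jumps of $\Phi_k$ and $\Xi_k$ are bounded independently of $k$ and $n$. Both $\Psi_k$ and $\Xi_k$ vanish if the stage is entirely susceptible, $\Phi_k$ vanishes if it has no infected node, and $\Xi_k$ does not depend on the exits.
\item[(C1)] On $\Omega$, for $k\ge1$: $\ \cL\Psi_k\le-X_k+\frac14X_{k-1}+\frac14X_{k+D}$.
\item[(C2)] On $\Omega$, if $\Xi_k\le2n$ and either $k\ge1$ or $\Phi_0\le\mu n$: $\ \cL_\gamma(-\Phi_k)\le X_k-U_k$.
\item[(C3)] On $\Omega$, if $\Xi_k\ge n$: $\ \cL_\gamma\Xi_k\le\zeta(\theta^DU_k-X_{k+D})$.
\end{itemize}
Then there is $c>0$ such that $\Pr[T\le e^{cn}]\le e^{-cj}$ for all large $n$ and all $1\le j\le n$.
\end{proposition}

\begin{IEEEproof}
Let $\tau$ be the first time at which one of the following occurs: (i) the state leaves $\Omega$; (ii) $X_k>0$ for some $k\ge n-D$; (iii) $\Xi_k>2n$ for some $k\le n-D$; (iv) $\Phi_0=0$. Then $\tau\le T$. Before $\tau$, the stages $k>n-D$ have had no exposure, so $\Xi_k\le2n$ in every stage. We bound the probability that $\tau\le t$ through each of (ii)--(iv). Below, $q$ is polynomial in $n$ and $\nu>0$ is a constant.

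For (ii), the function $\sum_{k\ge1}2^k\Psi_k$ starts at zero. By (C1), its drift is at most
\[
\tfrac12X_0+\sum_{k\ge1}2^kX_k\left(-1+\tfrac12+\tfrac14\right)\le n .
\]
It is at least $2^{n-D}$ when (ii) occurs, so the probability is at most $nt2^{D-n}$.

For (iii), fix $k\le n-D$ and define
\[
F_k=\Xi_k-\zeta\sum_{l=0}^D\theta^{D-l}\Phi_{k+l},
\]
omitting the term $\Phi_0$ if $k=0$. Then $\Xi_k-n/2\le F_k\le\Xi_k$. If $F_k>n$ before $\tau$, then (C2) and (C3) give
\[
\cL_\gamma F_k\le\zeta\Big[\theta^DU_k-X_{k+D}+\sum_{l=0}^D\theta^{D-l}(X_{k+l}-U_{k+l})\Big]=0 .
\]
The sum telescopes, and the omission for $k=0$ is harmless because $X_0-U_0=0$. Apply Lemma~\ref{lem:escape} with $a=n$ and $b=3n/2$, and sum over $k$. The probability is at most $n(1+qt)e^{-\nu n/2}$.

For (iv), (C2) gives $\cL_\gamma(-\Phi_0)\le0$ before $\tau$ whenever $\Phi_0\le\mu n$. Lemma~\ref{lem:escape} with $F=-\Phi_0$, $a=-\mu n$ and $b=0$ bounds the probability by $e^{-\nu j/2}+qte^{-\nu\mu n}$.

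Together with the assumption on $\Omega$, these bounds give $\Pr[T\le e^{c_1n}]\le e^{-\nu j/2}+e^{-c_1n}$ for some $c_1>0$ and all large $n$. Since $1\le j\le n$, the claim follows with $c=\min(\nu/4,c_1/2)$.
\end{IEEEproof}

\section{Extremal Examples}\label{sec:examples}

In both examples, each stage contains $n$ \emph{cells} with one exit each. When we consider a cell of stage $k$, we let $I$ indicate that its exit is infected, and put $u=U_k/n$ and $z=X_{k+D}/n$. Other new symbols are local to each example.

\subsection{Weighted Networks with Arbitrary Rates}

\begin{theorem}\label{th:weighted}
Fix rates $0<\beta_a<\beta_0$ and $\kappa,\delta>0$, and a number $\rho_0>\delta/\beta_0$. There is $c>0$ such that, for every large $N$, some network with $N$ nodes and $\rho(A)=\rho_0$ has a set of at least $c\sqrt N$ seed nodes with the following property. If $j\ge1$ seeds are infected and all other nodes are susceptible, then
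\[
\Pr\big[\delta T\le e^{c\sqrt N}\big]\le e^{-cj}.
\]
The row and column sums of $A$ are bounded independently of $N$.
\end{theorem}

\begin{IEEEproof}
After rescaling, $\rho_0>1$.

\emph{Constants.} Choose an integer $r\ge2$ with $\rho_0^r\ge264/\beta$. Put
\[
\eta=\frac{\beta}{80r},\quad\alpha=\frac{\eta}{2(1+\kappa)},\quad W=\frac2{\beta\eta},\quad
\phi_d=\frac{\beta\alpha^d}{8(1+1/r)^{d-1}}\ \ (1\le d\le r),\quad\lambda=\frac3{\phi_r}.
\]
Then $\lambda\alpha^r\le24e/\beta\le66/\beta$. Two constants $\gamma,u_0>0$, depending only on $r,\beta,\kappa$, are specified in the proof of (C2). Put $\theta=\min(u_0,1/(16\lambda))$, and choose $D$ with $2^D\ge42(1+\kappa)\lambda W/\beta$. Finally choose $\zeta\in(0,1/4]$ so small that
\begin{equation}\label{eq:b}
b=\left\lceil\frac{6(1+\kappa)\lambda}{\zeta\theta^D}\right\rceil
\quad\text{satisfies}\quad\frac{12\zeta}\beta\log(1+Wb)\le\frac14 .
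\end{equation}
This is possible because $b=O(1/\zeta)$.

\emph{Construction.} A cell consists of its exit, a \emph{trigger}, and $b$ disjoint directed paths of $r$ fuel nodes each. The last node of each path and the trigger have edges to the exit. These edges and the path edges have weight $\alpha$. The trigger has an edge of weight $W$ to every fuel node of its cell.

Every exit of stage $k-1$ has a feed edge of weight $\theta\lambda/(bn)$ to the first node of every path in stage $k$. Stage $0$ feeds itself in the same way with weight $\lambda/(bn)$. Every exit of stage $k+D$ has a reset edge of weight $3\zeta/(\beta n)$ to every trigger in stage $k$. Thus the first node of a path receives exposure $\lambda u/b$ from feed edges, and a trigger has exposure $3\zeta z/\beta$.

\emph{Spectral radius.} Take $\sigma=1/\rho_0$. The feed gain is $\sigma^{r+1}\lambda\alpha^r\le1/4$ in stage $0$, and $\theta$ times this elsewhere. The reset gain is at most
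\[
\frac{3\zeta}\beta\Big(\alpha+Wb\sum_{d=1}^r\alpha^d\Big)\le\frac{3\zeta Wb}\beta\le\frac{21(1+\kappa)\lambda W}{\beta\theta^D}\le\frac12\Big(\frac2\theta\Big)^D .
\]
By Lemma~\ref{lem:rho}, $\rho(A)\le\rho_0$. We now verify (C1)--(C3), with $\Omega$ the set of all states.

\emph{Condition (C1).} Give value $1$ to the exit, $(2\alpha)^d$ to a fuel node at distance $d$ from the exit, and $Wb$ to the trigger. Let $V$ be the total value of the infected nodes in the cell. Leaving out feed edges, the weighted sum of the values of a node's out-neighbors in the cell is at most half its own value. Hence the transitions other than infection of the trigger contribute at most $-V/2+\lambda u$ to $\cL V$.

Put $\psi=4\log(1+V)\ge I$. Infection of the trigger raises $\psi$ by at most $4\log(1+Wb)$. By concavity and \eqref{eq:b},
\[
\cL\psi\le-\frac{2V}{1+V}+4\lambda u+\frac z4\le-I+4\lambda u+\frac z4 .
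\]
Since $4\lambda\theta\le1/4$, the sum $\Psi_k$ of $\psi$ over the cells satisfies (C1).

\emph{Condition (C3).} Let $N_A$, $N_I$ and $N_H=rb-N_I$ count the alert, infected and uninfected fuel nodes of the cell. Define
\[
\chi=\begin{cases}(N_A+\eta N_I)/b&\text{if the trigger is not infected,}\\
4r\eta+\eta N_H/b&\text{if the trigger is infected.}\end{cases}
\]
In the second case $\chi\le5r\eta=\beta/16$. We claim that
\begin{equation}\label{eq:chi1}
\cL_{1/3}\chi\le\frac{4(1+\kappa)\lambda u}{3b}+\zeta z\Big(\frac14-2\chi\Big).
\end{equation}

Suppose the trigger is not infected. The fuel has total exposure at most $\alpha N_I+\lambda u$. Its transitions contribute at most $(1+\kappa)(\alpha N_I+\lambda u)/b$ to $\cL_+\chi$ and at least $\eta N_I/b$ to $\cL_-\chi$. The terms in $N_I$ cancel in $\cL_{1/3}\chi$, leaving the first term of \eqref{eq:chi1}. The trigger is infected at a rate between $3\zeta z$ and $3\zeta z/\beta$, which gives the second term by (D2).

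Suppose the trigger is infected. Recoveries of fuel contribute at most $\frac43r\eta$. Infections of fuel contribute at most $-\frac23\beta W\eta N_H/b=-\frac43N_H/b$. Recovery of the trigger contributes at most $\frac43(N_H/b+r\eta)-\frac83r\eta$ by (D2). These bounds add up to zero, and the right side of \eqref{eq:chi1} is nonnegative. This proves the claim.

Put $\Xi_k=4\sum\chi$, summed over the cells. By \eqref{eq:b} and \eqref{eq:chi1}, $\cL_{1/3}\Xi_k\le\zeta\theta^DU_k+\zeta z(n-2\Xi_k)$. This implies (C3).

\emph{Condition (C2).} Define $d=0$ if the exit is infected, and otherwise $d=1$ if the trigger is infected. If neither is infected, let $d$ be the least distance to the exit of an infected fuel node with no alert fuel node ahead of it on its path. Put $d=\infty$ if there is no such node. Let $\phi=\phi_d$, where $\phi_0=1/2$ and $\phi_\infty=0$. For finite $d$, fix an infected node that realizes $d$.
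\begin{itemize}
\item If $d=0$, then $\cL_-\phi\le1/2$.
\item If $d=1$, then $\cL_+\phi\ge\beta\alpha(\frac12-\phi_1)\ge3\phi_1$. Also $\cL_-\phi\le\phi_1$, because $\phi$ falls only if the fixed node recovers.
\item If $2\le d\le r$, the fuel nodes ahead of the fixed node are susceptible, and only the next one is exposed. Hence
\[
\cL_+\phi\ge\alpha(\phi_{d-1}-\phi_d)=(1+1/r-\alpha)\phi_d,\qquad\cL_-\phi\le(1+\kappa\alpha)\phi_d .
\]
\end{itemize}
Since $(1+\kappa)\alpha<1/r$, these bounds give $\cL(-\phi)<I$ in each case. They involve only $r,\beta,\kappa$. We can therefore choose $\gamma\in(0,1/3]$ and $u_0>0$ in terms of these three numbers so that $\cL_\gamma(-\phi)\le I-2u_0$ whenever $d<\infty$.

If $d=\infty$, every path without an alert node is entirely susceptible, and there are at least $b(1-\chi)$ such paths. Thus $\cL_-\phi=0$ and $\cL_+\phi\ge(1-\chi)\lambda u\phi_r=3u(1-\chi)$. In all cases,
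\[
\cL_\gamma(-\phi)\le I-2u(1-\chi)\qquad\text{if }u\le u_0 .
\]
Put $\Phi_k=\sum\phi$ and $\mu=u_0/2$. Under the hypotheses of (C2) we have $u\le u_0$, and the mean of $\chi$ over the cells is at most $1/2$. Summing gives (C2).

Condition (C0) is immediate, so Proposition~\ref{prop:chain} applies with the exits of stage $0$ as seeds. The chain has $n(n+1)(rb+2)$ nodes. Take $n$ maximal such that this number is at most $N-2$. Add a separate two-cycle with weights $\rho_0$, and fill up with isolated nodes.
\end{IEEEproof}

Theorems~\ref{th:upper} and~\ref{th:weighted}, with $j=1$, determine the worst case.

\begin{corollary}
Fix the rates and $\rho_0\in(\delta/\beta_0,\,\delta/\beta_{eq})$. The supremum of $\E T$, over all weighted directed networks with $N$ nodes and spectral radius $\rho_0$ and over all initial states, is $\exp(\Theta(\sqrt N))$.
\end{corollary}

\begin{remark}
By Theorem~\ref{th:first}, the SIS process with rate $\beta_{eq}$ dies out on the same networks in expected time $O(N)$. The steady-state equivalence of \cite[Theorem~4]{SS} therefore does not extend to lifetimes, even up to polynomial factors.
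\end{remark}

\begin{remark}
The networks in Theorem~\ref{th:weighted} can be made strongly connected. Add a sufficiently small weight to every off-diagonal entry, rescale to restore the spectral radius, and halve $c$. For fixed $N$, the probabilities in the theorem are continuous in $A$.
\end{remark}

\subsection{Unweighted Networks}

When all edges have equal weight, the two extreme weights above must be simulated. We replace each heavy edge by a large pool of intermediate nodes, and the light all-to-all edges by a butterfly network.

\begin{theorem}\label{th:unweighted}
For every $\epsilon\in(0,1/2)$ there are $c>0$ and fixed ratios $\beta_a/\beta_0\in(0,1)$ and $\kappa/\beta_0>0$ with the following property. For every large $N$, there are an unweighted directed network with $N$ nodes, an infection strength $\beta_0/\delta$ for which $R_2\le1/2$, and a set of at least $cN^{1/2-\epsilon}$ seed nodes. If $j\ge1$ seeds are infected and all other nodes are susceptible, then
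\[
\Pr\big[\delta T\le\exp(cN^{1/2-\epsilon})\big]\le e^{-cj}.
\]
\end{theorem}

\emph{Constants.} Fix an integer $h\ge2$ with $1/(2h+2)\le\epsilon$. In rescaled units put
\[
\beta=\kappa^{h+2},\quad g=(\beta/3)^{h-1},\quad\lambda=\frac{384}{\beta g},\quad Y=\frac{10}\beta,\quad\sigma=2\beta_{eq}\le\frac{4\beta}\kappa .
\]
As $\kappa\to0$ we have $\sigma^{h+1}\lambda=O(\kappa)$. Choose $1/\kappa$ to be an integer so large that
\begin{equation}\label{eq:kappa}
\sigma^{h+1}\lambda\le\tfrac14,\qquad\kappa(\log Y+3)\le\tfrac1{10}.
\end{equation}
Next put
\[
\theta=\frac{2^{-h-5}}\lambda,\quad\eta=\frac{\beta g}{480\cdot2^h},\quad W=\frac{16Y}{\beta\eta},\quad\gamma=\frac\eta{576W},\quad B=\left\lceil\frac{640\cdot2^h}{\beta g\theta^{D+1}}\right\rceil,
\]
where $D$ is so large that $BW\lambda\le\frac12(2/\theta)^D$. Such a $D$ exists because $B\theta^D$ is bounded in $D$. Let $\alpha\in(0,1)$ be rational and sufficiently small in terms of all the preceding constants. Finally, let $m\to\infty$ through the multiples of a fixed integer, chosen to make all sizes below integral. Put $n=\alpha m^h$, $\lambda_0=\lambda$, and $\lambda_k=\theta\lambda$ for $k\ge1$.

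\emph{Construction.} Every edge has rescaled weight $1/m$. This is an unweighted network with $\beta_0/\delta=1/m$. The cells of a stage are indexed by the $n$ words in $\{1,\dots,m\}^{h-1}\times\{1,\dots,\alpha m\}$.

A \emph{relay} has layers $1,\dots,h-1$, each indexed by these words, and takes the exits of some stage as its layer $0$. A node of layer $l$ receives edges from the $m$ nodes of layer $l-1$ that agree with it outside the $l$th letter. The \emph{port} of a cell consists of the $\alpha m$ nodes of layer $h-1$ that agree with the cell in the first $h-1$ letters. Stage $k$ contains a feed relay, driven by the exits of stage $\max(k-1,0)$, and a reset relay, driven by the exits of stage $k+D$. If $k+D>n$, the reset relay has no input.

Besides its exit, a cell of stage $k$ has $B$ triggers, a \emph{pool} of $Wm^2$ nodes, and $\lambda_km/\alpha$ fuel nodes. Each arrow below stands for all edges from one set to the next:
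\[
\text{reset port}\to\text{triggers}\to\text{pool}\to\text{fuel}\to\text{exit},\qquad\text{feed port}\to\text{fuel}.
\]
The feed gain is $\sigma^{h+1}\lambda_k$, and the reset gain is at most $\sigma^{h+3}BW\lambda_k\le BW\lambda$. Lemma~\ref{lem:rho} gives $R_2\le\beta_{eq}/\sigma=1/2$.

For a cell, let $G$ be the number of infected triggers and $my$ the number of infected pool nodes. Let $f,f_S,f_A$ be the infected, susceptible and alert fractions of its fuel, and put $s=1-f_A$. Run the cell \emph{in isolation}, with both ports removed, from its present state. Define
\[
\chi=\E\,(f_A(\infty)-1/4)_+\in[0,1].
\]
This is a function of the triggers, pool and fuel. Part (c) of the next lemma says that a reset almost always succeeds.

\begin{lemma}\label{lem:cell}
For large $m$, the following hold in every state.
\begin{itemize}
\item[(a)] $s\ge3/4-\chi-y-G$.
\item[(b)] Changing one fuel node changes $\chi$ by at most the reciprocal of the number of fuel nodes. Changing one pool node changes it by at most $8/m$.
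\item[(c)] If $G\ge1$, then $\chi\le\eta$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
In isolation, the pool nodes are independent given the history of the triggers. The fuel nodes are independent given the history of the pool.

(a) We may assume $G=0$. An alert fuel node is then ever infected with probability at most $\beta\,\E\int y(t)\,dt=\beta y$. Hence $\E f_A(\infty)\ge f_A-y$, and $\chi\ge f_A-y-1/4$.

(b) A fuel node influences no other fuel node, which gives the first claim. For the second, run the triggers and the other pool nodes identically in two copies. In each copy, the exceptional pool node is infected for expected time at most $1+B/m\le2$. The two copies of a fuel node can be coupled to separate only during these times, and at rate at most $2/m$. They therefore separate with probability at most $8/m$.

(c) Let $\tau$ be the time at which the last trigger recovers. Then $\Pr[\tau<\eta/2]\le\eta/2$. Given a trigger history with $\tau\ge\eta/2$, each pool node is infected at time $\tau$ with probability at least
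\[
e^{-\eta/2}\big(1-e^{-\beta\eta/(2m)}\big)\ge\beta\eta/(8m).
\]
The expected number infected is at least $2Ym$. By Chebyshev's inequality, it exceeds $Ym$ with probability $1-o(1)$. After $\tau$ the pool only recovers, so at some stopping time exactly $Ym$ of its nodes are infected. Restart the clock at that time.

The integrals $\int_0^\infty y\,dt$ and $\int_{\log Y}^\infty y\,dt$ have means $Y$ and $1$, and variances $O(1/m)$. With probability $1-o(1)$ the first is at least $Y/2$ and the second is at most $2$. Condition on such a pool history.

A fuel node stays alert throughout with probability at most $e^{-\beta Y/2}=e^{-5}$. Its expected number of transitions into the alert state is $\kappa$ times its expected number of infections from the susceptible state. The latter is at most its expected number of recoveries, which equals its expected infected time. After time $\log Y$ it has at most $1+2$ recoveries in expectation, so this time is at most $\log Y+3$.

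By \eqref{eq:kappa}, each fuel node ends alert with probability less than $1/5$. Chebyshev's inequality gives $f_A(\infty)\le1/4$ with probability $1-o(1)$. All errors are uniform in the initial state, so $\chi\le\eta/2+o(1)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:unweighted}]
We verify the hypotheses of Proposition~\ref{prop:chain}.

\emph{Relays.} Fix a cell. Let $v_l$ be the infected fraction among the nodes of layer $l$ of the feed relay that agree with the cell in the first $l$ letters. Write $x=v_0$ and $v=v_{h-1}$. Then $\lambda_kx=\lambda u$, and the feed port supplies exposure $\alpha v$. The nodes counted in $v_l$ have exposures at most $1$, with mean $v_{l-1}$. Thus
\[
\beta(v_{l-1}-v_l)\le\cL_+v_l\le v_{l-1},\qquad\cL_-v_l=v_l .
\]
It follows that $\cL_{1/3}(-v_l)\le2v_l-\frac23\beta v_{l-1}$ and $\cL_{1/3}v_l\le\frac23(2v_{l-1}-v_l)$. Define
\[
p=\frac12\sum_{l=1}^{h-1}(\beta/3)^{h-1-l}v_l\le1,\qquad P=\frac32\sum_{l=1}^{h-1}2^{h-1-l}v_l\le2^h .
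\]
Telescoping gives
\begin{equation}\label{eq:relay}
\cL_{1/3}(-p)\le v-gx,\qquad\cL_{1/3}P\le2^hx-v .
\end{equation}
For the reset relay we write $v',p',P'$. They satisfy \eqref{eq:relay} with $z$ in place of $x$.

\emph{The set $\Omega$.} We have
\begin{equation}\label{eq:rates}
\cL_+G\le B\alpha v',\qquad\cL_+y\le WG,\qquad\cL_+f\le y+\alpha v,
\end{equation}
while $\cL_-G=G$, $\cL_-y=y$ and $\cL_-f=f$. For $K=y+4WG$ and $Q=f+8K$, this yields
\begin{equation}\label{eq:KQ}
\cL_{1/3}K\le-K/3+6WB\alpha v',\qquad\cL_{1/3}Q\le-Q/6+2\alpha v+48WB\alpha v' .
\end{equation}
Let $\Omega$ be the set on which $\sum K\le n/8$ in every stage, the sum being over its cells. For small $\alpha$ we have $\cL_{1/3}\sum K\le0$ whenever $\sum K>n/16$. Each sum starts at zero and has bounded jumps. Lemma~\ref{lem:escape} and a union bound over the stages show that $\Omega$ is as required.

\emph{Condition (C1).} Put $V=I+(2\lambda_k/\alpha)(f+2y+4WG)$. The exit has exposure $\lambda_kf/\alpha$. By \eqref{eq:rates}, the transitions other than trigger infections contribute at most $-V/2+2\lambda_kv$ to $\cL V$. As in the weighted example, concavity gives
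\[
\cL\,4\log(1+V)\le-I+8\lambda_kv+Cv',\qquad C=4B\alpha\log(1+8W\lambda/\alpha).
\]
By \eqref{eq:relay}, the function $\psi=4\log(1+V)+8\lambda_kP+CP'$ satisfies $\cL\psi\le-I+2^h(8\lambda_kx+Cz)$. For $k\ge1$ we have $2^{h+3}\lambda_k=1/4$, and $2^hC\le1/4$ for small $\alpha$. Thus $\Psi_k=\sum\psi$ satisfies (C1).

\emph{Condition (C3).} Split each transition rate into the part present in isolation and the parts due to the two ports. In isolation $\chi$ is a martingale. By Lemma~\ref{lem:cell}(b), the isolated part of $\cL_+\chi+\cL_-\chi$ is at most
\[
(f+2y)+\tfrac8m(my+2WmG)+G\le2Q ,
\]
where the three terms come from fuel, pool and triggers. This part therefore contributes at most $2\gamma Q$ to $\cL_\gamma\chi$. The feed port contributes at most $2(1+\gamma)\alpha v\le3\alpha v$.

The reset port changes $\chi$ only by infecting a trigger, after which $\chi\le\eta$. If $G=0$, this happens at a rate between $\beta B\alpha v'$ and $B\alpha v'$, and we apply (D2). If $G\ge1$, the contribution is at most $(1+\gamma)\eta B\alpha v'$, and already $\chi\le\eta$. In both cases
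\begin{equation}\label{eq:chi2}
\cL_\gamma\chi\le2\gamma Q+3\alpha v+B\alpha v'(2\eta-\beta\chi/2).
\end{equation}
Define
\[
\tilde\chi=\big(1-\tfrac14\beta B\alpha p'\big)\chi+12\gamma Q+4\alpha P+3\eta B\alpha P',\qquad\Xi_k=10\sum\tilde\chi .
\]
For small $\alpha$, the factor in parentheses lies in $[1/2,1]$. By (D3), \eqref{eq:relay} and \eqref{eq:chi2}, the operator $\cL_\gamma$ applied to the first term of $\tilde\chi$ gives at most
\[
2\gamma Q+3\alpha v+2\eta B\alpha v'-\tfrac14\beta gB\alpha z\chi .
\]
By \eqref{eq:KQ}, the second term gives at most $-2\gamma Q+\alpha v+\eta B\alpha v'$. The last two terms cancel $v$ and $v'$ by \eqref{eq:relay}. Hence
\begin{equation}\label{eq:tilde}
\cL_\gamma\tilde\chi\le2^h\alpha(4x+3\eta Bz)-\tfrac14\beta gB\alpha z\chi .
\end{equation}

Let $\bar\chi$ be the mean of $\chi$ over the cells. On $\Omega$ the mean of $Q$ is at most $2$, and $24\gamma<1/40$. For small $\alpha$, therefore,
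\begin{equation}\label{eq:close}
|\Xi_k/(10n)-\bar\chi|\le1/20 .
\end{equation}
If $\Xi_k\ge n$, then $\bar\chi\ge1/20$. Summing \eqref{eq:tilde}, and using $x\le u/\theta$ and $3\cdot2^h\eta=\beta g/160$, we obtain
\[
\cL_\gamma\Xi_k\le\frac{40\cdot2^h\alpha}\theta\,U_k-\frac{\beta gB\alpha}{16}\,X_{k+D}.
\]
By the choice of $B$, this gives (C3) with $\zeta=\beta gB\alpha/16$, which is at most $1/4$ for small $\alpha$.

\emph{Condition (C2).} Let $\bar y=y+\alpha v$ be the exposure of the fuel. Then $\cL_+f\ge\bar yf_S$ and $\cL_-s=\kappa\bar yf_S$. Also $\alpha vs\le\bar yf_S+f$. By (D3) and \eqref{eq:relay},
\begin{align*}
\cL_{1/3}\big(-f-\tfrac\alpha4sp\big)&\le\tfrac43f-\tfrac23\bar yf_S+\tfrac\alpha3\kappa\bar yf_Sp+\tfrac\alpha4s(v-gx)\\
&\le2f-\tfrac\alpha4gsx .
\end{align*}
Put $L=\beta\lambda_k/(6\alpha)$ and $Z=L(f+\alpha sp/4)$. Then $\cL_{1/3}(-Z)\le2Lf-16us$. The jumps of $Z$ are $O(1/m)$, and so at most $1/9$ for large $m$. Define $\phi=1/2$ if $I=1$, and $\phi=(1-e^{-Z})/4$ if $I=0$. Put $\omega=e^{Lf-Z}\le1$. We claim that
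\begin{equation}\label{eq:phi2}
\cL_\gamma(-\phi)\le I-4us\omega\qquad\text{if }u\le1/10 .
\end{equation}

If $I=1$, the left side is at most $(1+\gamma)/2\le3/5$, which suffices. If $I=0$, the exit is infected at rate at least $6Lf$, and this raises $\phi$ by at least $1/4$. That transition contributes at most $-Lf$. By (D4), the others contribute at most $\frac14e^{-Z}(2Lf-16us)$. The total is at most
\[
-\tfrac12Lf-4use^{-Z}\le-4us\omega\,(Lf+e^{-Lf})\le-4us\omega ,
\]
which proves the claim.

Put $\Phi_k=\sum\phi$ and $\mu=1/32$, and assume the hypotheses of (C2). For $k\ge1$ we have $u\le\theta\le1/10$ and $1-\omega\le L\alpha/4\le1/8$. For $k=0$ we have $u\le2\mu$ and $1-\omega\le4\phi$, so the mean of $1-\omega$ is again at most $1/8$. Moreover, $\bar\chi\le1/4$ by \eqref{eq:close}. Lemma~\ref{lem:cell}(a) gives
\[
s\omega\ge\tfrac34-\chi-K-(1-\omega),
\]
and on $\Omega$ the right side has mean at least $1/4$. Summing \eqref{eq:phi2} proves (C2).

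\emph{Condition (C0) and size.} A transition inside a cell affects the functions of that cell only. A transition in layer $l$ of a relay changes the numbers $v_l$ or $v_l'$ of all the cells by a total of at most $1$. Both $\phi$ and $\tilde\chi$ are Lipschitz in these numbers, uniformly in $m$. Hence $\Phi_k$ and $\Xi_k$ have bounded jumps. The rest of (C0) is immediate.

Proposition~\ref{prop:chain} now applies. The chain has $O(n^2m^2)=O(m^{2h+2})$ nodes. Take the largest admissible $m$ for which it has at most $N$ nodes, and add isolated nodes. Then $n$ is at least a constant times $N^{h/(2h+2)}\ge N^{1/2-\epsilon}$.
\end{IEEEproof}

\begin{remark}
The ratio $\beta_0/\beta_a$ is fixed in Theorem~\ref{th:unweighted}, and the bound of Theorem~\ref{th:upper} depends only on this ratio and on $R_2$. The exponent $1/2$ in that bound therefore cannot be lowered for unweighted directed networks either.
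\end{remark}

\section{Conclusion}

For the exact SAIS process on weighted directed networks, being below the second threshold guarantees extinction within expected time $\exp(O(\sqrt N))$. For all positive rates, this order cannot be improved anywhere strictly between the two thresholds. The mean-field die-out theorem of \cite{SS} asserts no speed and is not contradicted, but it has no polynomial-time counterpart for the Markov process on directed graphs. Our examples are worst cases with large constants, and they say nothing about typical contact networks. For unweighted graphs we chose the rates to suit the construction. Whether the same lifetime occurs there with rates independent of $N$, or arbitrarily close to the first threshold, remains open.

\begin{thebibliography}{99}

\bibitem{SS} F.~D. Sahneh and C.~Scoglio, ``Epidemic spread in human networks,'' in \emph{Proc. IEEE Conference on Decision and Control}, 2011, arXiv:1107.2464.

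\bibitem{VOK} P.~Van~Mieghem, J.~Omic, and R.~Kooij, ``Virus spread in networks,'' \emph{IEEE/ACM Transactions on Networking}, vol.~17, no.~1, pp. 1--14, 2009.

\bibitem{GMT} A.~Ganesh, L.~Massouli\'e, and D.~Towsley, ``The effect of network topology on the spread of epidemics,'' in \emph{Proc. IEEE INFOCOM}, 2005, pp. 1455--1466.

\bibitem{LWV} C.~Li, H.~Wang, and P.~Van~Mieghem, ``Epidemic threshold in directed networks,'' arXiv:1303.0783, 2013.

\bibitem{AC} M.~Asllani and T.~Carletti, ``Topological resilience in non-normal networked systems,'' arXiv:1706.02703, 2017.

\bibitem{SCS} F.~D. Sahneh, F.~N. Chowdhury, and C.~Scoglio, ``On the existence of a threshold for preventive behavioral responses to suppress epidemic spreading,'' \emph{Scientific Reports}, vol.~2, art. 632, 2012.

\bibitem{PSS} V.~M. Preciado, F.~D. Sahneh, and C.~Scoglio, ``A convex framework for optimal investment on disease awareness in social networks,'' arXiv:1308.3662, 2013.

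\bibitem{JKS} D.~Juher, I.~Z. Kiss, and J.~Salda\~na, ``Analysis of an epidemic model with awareness decay on regular random networks,'' arXiv:1406.3075, 2014.

\bibitem{GEMF} F.~D. Sahneh, A.~Vajdi, H.~Shakeri, F.~Fan, and C.~Scoglio, ``GEMFsim: A stochastic simulator for the generalized epidemic modeling framework,'' arXiv:1604.02175, 2016.

\bibitem{CSW} S.~Chatterjee, D.~Sivakoff, and M.~Wascher, ``The effects of individual versus community-influenced isolation on SIS epidemic persistence on finite random graphs,'' arXiv:2512.06175, 2025.

\bibitem{Tardos} G.~Tardos, ``Polynomial bound for a chip firing game on graphs,'' \emph{SIAM Journal on Discrete Mathematics}, vol.~1, no.~3, pp. 397--398, 1988.

\bibitem{Eriksson} K.~Eriksson, ``No polynomial bound for the chip firing game on directed graphs,'' \emph{Proceedings of the American Mathematical Society}, vol. 112, pp. 1203--1205, 1991.

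\bibitem{Hajek} B.~Hajek, ``Hitting-time and occupation-time bounds implied by drift analysis with applications,'' \emph{Advances in Applied Probability}, vol.~14, no.~3, pp. 502--525, 1982.

\end{thebibliography}

\end{document}
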